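# How many observations does the AUK-based index of joint dependence need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afendras, Markatou and Vexler (2020) measure the joint dependence of a $d$-dimensional random vector by an index $I$ built from $2^d$ areas under Kendall curves (AUK). We determine the sample sizes needed for inference on $I$, in the worst case over distributions with continuous margins, as $d\to\infty$. The minimax mean absolute error for estimating $I$ from $n$ observations is $\min\{1/2,K_\Pi(1/n)\}+O(d^{-1/2}\ln d)$, where $K_\Pi$ is the Kendall function of independence. Estimation therefore needs about $e^d$ observations. For fixed $\varepsilon\in(0,1)$, the sample size needed to test independence against $I\ge\varepsilon$ satisfies
$$\ln n=\tfrac12(1+\kappa)d-\{v\operatorname{erf}^{-1}(\varepsilon)\}^{1/2}d^{3/4}+o(d^{3/4}),$$
with explicit constants $\kappa\approx0.0715$ and $v>0$. The lower bound holds for checkerboard copulas, and a rank test attains it. We solve the same problems for a single AUK, where the two one-sided testing problems have exponents $1$ and $1-\gamma/2$, with $\gamma$ Euler's constant.

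## 1. Introduction and Literature Review

An index of joint dependence is most useful when there are too many variables to inspect graphically. It is then important to know how much data the index requires, and whether a better procedure could manage with less. We answer both questions for the index based on areas under Kendall curves.

The empirical Kendall function was studied by Genest and Rivest (1993) and Barbe et al. (1996), and Genest and Boies (2003) turned it into a plot. Vexler et al. (2019) combined the areas under four such plots into a bivariate index. The closest work to ours is Afendras et al. (2020), who defined the index $I$ in every dimension. They proved strong consistency of a plug-in estimator and derived a test of mutual independence from a central limit theorem. These results concern fixed $d$, and the normal approximation is recommended there for $n>\max\{1000,100d\}$. We know of no earlier minimax bounds for these functionals as the dimension grows.

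Minimax theory for independence testing has used other notions of separation. Han et al. (2017), Leung and Drton (2018) and Yao et al. (2018) treat high-dimensional alternatives with pairwise dependence. Berrett et al. (2021) use $L^2$ separation under smoothness constraints. Acharya et al. (2015) and Diakonikolas and Kane (2016) use total variation on finite product spaces. Our problem has no smoothness assumption and no given alphabet. Its difficulty is set by the way the orthants of a typical observation cover the cube.

We obtain two groups of results. The first gives the minimax risk for estimating $I$ and $\mathrm{AUK}$, up to an error that vanishes uniformly in $n$ as $d\to\infty$. The exponential cost of the plug-in estimator turns out to be unavoidable. The second gives two terms of the logarithm of the sample size needed for testing. The following table summarizes both, for fixed $\varepsilon\in(0,1)$ and in the worst case over laws with continuous margins. Here $\Phi$ is the standard normal distribution function.

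| Task | $\ln n$, to two terms | Limit of $n^{1/d}$ |
|---|---|---|
| Estimate $I$ with mean error $\varepsilon<1/2$ | $d-\Phi^{-1}(\varepsilon)\,d^{1/2}$ | $e\approx2.72$ |
| Test independence against $I\ge\varepsilon$ | $\frac{1+\kappa}2d-\{v\operatorname{erf}^{-1}\varepsilon\}^{1/2}d^{3/4}$ | $\approx1.71$ |
| Test it against $\mathrm{AUK}\ge\frac{1+\varepsilon}2$ | $(1-\frac\gamma2)d-\{(2-\frac{\pi^2}6)\operatorname{erf}^{-1}\varepsilon\}^{1/2}d^{3/4}$ | $\approx2.04$ |
| Test it against $\mathrm{AUK}\le\frac{1-\varepsilon}2$ | $d-\Phi^{-1}(\sqrt\varepsilon)\,d^{1/2}$ | $e\approx2.72$ |

Several of our tools are borrowed. Birthday arguments, and $L^2$ statistics applied after removing heavy elements, are standard in distribution testing (Batu et al., 2013; Diakonikolas and Kane, 2016). Our lower bound for estimation embeds a support-size problem in the corners of a cube. It then uses moment matching and Poissonization as in Valiant and Valiant (2011) and Wu and Yang (2019). The new ingredients are the identification of the small region that carries the Kendall functions, the copulas built on it, and a rank test that matches them to second order.

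Section 2 fixes notation and introduces the constants. Sections 3 and 4 treat estimation and testing, and Section 5 discusses the scope of the results. The appendices contain the standard facts we use and all proofs.

## 2. Motivation, Notation and Two Constants

Let $d\ge2$, let $\mathcal X_0^d$ be the class of laws on $\mathbb R^d$ with continuous margins, and let $\mathbb S^d=\{-,+\}^d$. For $\mu\in\mathcal X_0^d$ and $s\in\mathbb S^d$, put
$$O_s(x)=\{y:\ s_iy_i<s_ix_i\text{ for all }i\},\qquad T_s(x)=\mu\{O_s(x)\}.$$
The $2^d$ orthants at $x$ are disjoint, and their boundaries are $\mu$-null. Write $\lambda$ for the uniform law on $(0,1)^d$, and set $P_s(x)=\lambda\{O_s(x)\}$.

Let $\Pi$ be a product of $d$ independent uniform variables, with distribution function $K_\Pi$. Then $1-K_\Pi(t)=G(-\ln t)$, where $G$ is the $\mathrm{Gamma}(d,1)$ distribution function and $G(\infty)=1$. The areas under the Kendall curves are
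$$\mathrm{AUK}_s=\int G\{-\ln T_s(x)\}\,d\mu(x),\qquad \mathrm{AUK}=\mathrm{AUK}_{(+,\dots,+)}.$$
The index of Afendras et al. (2020) can be written as
$$I=(1-2^{3-2d}+2^{3-3d})^{-1/2}J,\qquad J=\Big\{2^{-d}\sum_s(2\mathrm{AUK}_s-1)^2\Big\}^{1/2}.$$
Thus $0\le J\le1$ and $J\le I\le J+O(4^{-d})$.

By Stirling's inequality the density of $G$ is at most $\{2\pi(d-1)\}^{-1/2}$, so
$$|G(a)-G(a')|\le d^{-1/2}|a-a'|.\tag{2.1}$$
By the central limit theorem, for fixed $c$,
$$\mathbb E\,G(-\ln\Pi+c\sqrt d)\to\Phi(c/\sqrt2)=\{1+\operatorname{erf}(c/2)\}/2.\tag{2.2}$$
To move an area by a fixed amount, one must therefore change orthant probabilities by a factor of order $e^{c\sqrt d}$. This leads us to ask where the mass of a typical orthant lies.

Let $p\in\{1/2,1\}$, and let $\sigma_p$ be the law of $d$ independent signs, each equal to $+$ with probability $p$. The value $p=1/2$ corresponds to $I$, and $p=1$ to $\mathrm{AUK}$. Draw $(X,S)\sim\lambda\otimes\sigma_p$, and then draw $Y$ uniformly from $O_S(X)\cap(0,1)^d$. The density of $Y$ is
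$$Q(y)=\prod_{i=1}^dq_p(y_i),\qquad q_p(u)=-p\ln u-(1-p)\ln(1-u).$$
Define
$$\kappa_p=\int_0^1q_p\ln q_p,\qquad v_p=\mathbb E\operatorname{Var}\{\ln q_p(Y_1)\mid X_1,S_1\}.$$
Both constants are positive and finite. Numerically, $\kappa_{1/2}\approx0.0715$. In Appendix B we show that
$$\kappa_1=1-\gamma,\qquad v_1=2-\pi^2/6.\tag{2.3}$$
We drop the subscript $p$ when it is fixed. The constants in the abstract and the table are those for $p=1/2$.

For $z>0$, let
$$b(z)=\kappa d-zd^{3/4},\qquad \beta_z(x,s)=\frac{\lambda\big[O_s(x)\cap\{\ln Q\le b(z)\}\big]}{P_s(x)}.$$

**Proposition 2.1.** *For each $z>0$, $\,-d^{-1/2}\ln\beta_z(X,S)\to z^2/(2v)$ in probability as $d\to\infty$.*

The region $\{\ln Q>b(z)\}$ has volume at most $e^{-b(z)}$, by Markov's inequality. Yet it contains all of a typical orthant except a fraction of about $\exp\{-z^2\sqrt d/(2v)\}$. This fraction is on the scale of (2.2), which explains the power $d^{3/4}$.

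## 3. Estimating AUK and $I$

For a sample $X_1,\dots,X_n$, the estimator of Afendras et al. (2020) is, almost surely,
$$\widehat{\mathrm{AUK}}_{ns}=\frac1n\sum_{k=1}^nG(-\ln\hat T_{ks}),\qquad \hat T_{ks}=\frac{1+\#\{l:X_l\in O_s(X_k)\}}n.$$
Their estimator $\hat I_n$ is obtained by substitution. Put
$$\bar K_n=K_\Pi(1/n),\qquad \mathrm{AUK}_s^{(n)}=\int G\big[-\ln\max\{T_s(x),1/n\}\big]\,d\mu(x).$$

**Proposition 3.1.** *For every $\mu\in\mathcal X_0^d$, $s$ and $n$, we have $\mathrm{AUK}_s-\bar K_n\le\mathrm{AUK}_s^{(n)}\le\mathrm{AUK}_s$ and*
$$\big\{\mathbb E(\widehat{\mathrm{AUK}}_{ns}-\mathrm{AUK}_s^{(n)})^2\big\}^{1/2}\le d^{-1/2}+n^{-1/2}.$$

The plug-in estimator thus censors orthant probabilities at $1/n$. The next theorem shows that, in the worst case, no estimator recovers what is censored. For a functional $\vartheta$, let
$$\mathcal R_n(\vartheta)=\inf_{\hat\vartheta}\sup_{\mu\in\mathcal X_0^d}\mathbb E_\mu|\hat\vartheta-\vartheta(\mu)|,$$
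where the infimum is over all estimators based on $n$ observations.

**Theorem 3.1.** *Uniformly in $n\ge1$,*
$$\mathcal R_n(\mathrm{AUK})=\tfrac12\bar K_n+O(d^{-1/2}\ln d),\qquad \mathcal R_n(I)=\min\{\tfrac12,\bar K_n\}+O(d^{-1/2}\ln d).$$
*In particular, if $\ln n=d+x\sqrt d+o(\sqrt d)$, then $\mathcal R_n(I)\to\min\{1/2,\Phi(-x)\}$.*

For $n\le e^d$, no estimator of $I$ asymptotically improves on the constant $1/2$. For larger $n$, it is asymptotically minimax to add $\bar K_n/2$ to every $\widehat{\mathrm{AUK}}_{ns}$ before forming the index.

**Remark 3.1.** (a) Since $\widehat{\mathrm{AUK}}_{ns}\le1-\bar K_n$, we always have $\hat I_n\ge2\bar K_n-1$. For $d=10$ and $n=1000$, this gives $\hat I_n\ge0.67$ for every data set.

(b) For a comonotone sample, all but two of the estimated areas equal $1-\bar K_n$. Hence $\hat I_n=|1-2\bar K_n|+O(2^{-d/2})$, although $I=1$. For $x\ge0$ in Theorem 3.1, the error tends to twice the minimax risk. For $d=3$ and $n=100$, exact evaluation gives $\hat I_n\approx0.739$, the value in Table 8.1(b) of Afendras et al. (2020).

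## 4. Testing mutual independence

### 4.1. The required sample size

The null hypothesis consists of the product laws in $\mathcal X_0^d$. For $\mathcal A\subset\mathcal X_0^d$, let $\mathrm{Err}_n(\mathcal A)$ be the infimum, over tests based on $n$ observations, of the size plus the largest type II error probability on $\mathcal A$. Fix any $\alpha\in(0,1)$, and put
$$n^*(\mathcal A)=\min\{n:\mathrm{Err}_n(\mathcal A)\le\alpha\}.$$
We consider the alternatives
$$\mathcal A_I=\{I\ge\varepsilon\},\qquad\mathcal A_>=\{2\mathrm{AUK}-1\ge\varepsilon\},\qquad\mathcal A_<=\{1-2\mathrm{AUK}\ge\varepsilon\}.$$

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. As $d\to\infty$,*

(a) $\ \ln n^*(\mathcal A_I)=\frac12(1+\kappa_{1/2})\,d-\{v_{1/2}\operatorname{erf}^{-1}(\varepsilon)\}^{1/2}d^{3/4}+o(d^{3/4})$;

(b) $\ \ln n^*(\mathcal A_>)=(1-\gamma/2)\,d-\{(2-\pi^2/6)\operatorname{erf}^{-1}(\varepsilon)\}^{1/2}d^{3/4}+o(d^{3/4})$;

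(c) $\ \ln n^*(\mathcal A_<)=d-\Phi^{-1}(\sqrt\varepsilon)\,d^{1/2}+o(d^{1/2})$.

*The upper bounds are attained by rank tests. The lower bounds remain valid if the margins are known to be uniform and the density is piecewise constant.*

Part (c) is attained by a one-sided test based on $\widehat{\mathrm{AUK}}_n$, whose null value must be taken as $(1-\bar K_n^2)/2$ rather than $1/2$. Parts (a) and (b) follow from the next two subsections. There, $\mathcal A$ means $\mathcal A_I$ if $p=1/2$ and $\mathcal A_>$ if $p=1$. Set
$$t_\varepsilon=2\operatorname{erf}^{-1}(\varepsilon),\qquad z_\varepsilon=(2vt_\varepsilon)^{1/2}.$$
Both parts then state that $2\ln n^*(\mathcal A)=d+b(z_\varepsilon)+o(d^{3/4})$.

### 4.2. Strong dependence that cannot be detected

We collect the mass of the region in Proposition 2.1 into small random clumps. The clumps are few enough that a typical orthant misses all of them. They are also light enough that the sample is unlikely to visit any of them twice.

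A checkerboard copula is a law with uniform margins whose density is constant on the cells of a regular grid. We write TV for total variation distance.

**Proposition 4.1.** *Fix $z>0$ and $0<t<z^2/(2v)$, and suppose that $2\ln n\le d+b(z)$. There are random checkerboard copulas $\mu=\mu_d$ such that*
$$\mathrm{TV}(\mathbb E\mu^{\otimes n},\lambda^{\otimes n})\to0\qquad\text{and}\qquad\sum_s\sigma_p(s)\{2\mathrm{AUK}_s(\mu)-1\}\ge\operatorname{erf}(t/2)-o_P(1).$$

### 4.3. A rank test that attains the bound

Given $0<z<z_\varepsilon$, fix constants $z_1,z_2,t$ and $\delta>0$ such that
$$z<z_1<z_2<z_\varepsilon,\qquad z_2^2/(2v)<t<t_\varepsilon,\qquad\operatorname{erf}(t/2)+8\sqrt\delta<\varepsilon.$$
Put
$$m=\big\lfloor\tfrac14e^{\{d+b(z)\}/2}\big\rfloor,\qquad L=e^{d+d^{2/3}},\qquad B=e^{b(z_1)},\qquad\tau=\delta e^{-2t\sqrt d}.$$
The test discards an estimate of the region where clumps could be hidden. It then checks that the rest of each orthant has the mass predicted by independence.

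**Algorithm 4.1** (Test of mutual independence from $4m$ observations).

1. Split the data into four samples of size $m$. Call the first $X_1,\dots,X_m$. Let $\hat\lambda$ be the product of the $d$ empirical margins of the second. Let $\hat\mu_1,\hat\mu_2$ be the empirical measures of the last two.

2. Give $\omega=(k,s)$ the weight $\sigma_p(s)/m$, and write $\langle\cdot\rangle$ for the weighted average over $\omega$. Put
$$O_\omega=O_s(X_k),\qquad \hat P_\omega=\prod_{i=1}^d\frac{\#\{l\le m:s_iX_{l,i}<s_iX_{k,i}\}}m.$$
Call $\omega$ *regular* if every factor is at least $d^{-2}$ and $\hat P_\omega\ge1/L$.

3. Let $\phi_\omega(y)=\mathbf 1\{y\in O_\omega\}/\hat P_\omega$ for regular $\omega$, and $\phi_\omega=0$ otherwise. For a measure $\rho$, define
$$\hat Q(y)=\langle\phi(y)\rangle,\qquad h_\omega(\rho)=\int_{\{\hat Q\le B\}}\phi_\omega\,d\rho,\qquad a_\omega=\min\{2,h_\omega(\hat\lambda)\}.$$

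4. **Decision rule.** Accept independence if and only if all of the following hold:

   (i) $\big\langle\mathbf 1\{a<2e^{-t\sqrt d}\}\big\rangle\le\delta$;

   (ii) for $c=0$ and $c=t$,
   $$\sum_s\sigma_p(s)\Big|\frac1m\sum_kG(-\ln\hat P_{k,s}+c\sqrt d)-\Phi(c/\sqrt2)\Big|\le\delta;$$

   (iii) $W=\big\langle\{h(\hat\mu_1)-a\}\{h(\hat\mu_2)-a\}\big\rangle\le\tau/2$;

   (iv) when $p=1/2$, $\int\hat Q\,d\hat\mu_1\le d$.

**Proposition 4.2.** *Algorithm 4.1 depends only on the coordinatewise ranks. As $d\to\infty$, its size tends to zero and its power tends to one uniformly over $\mathcal A$.*

## 5. Concluding Remarks and Discussion

On the class where the index is defined, the exponential rate of its plug-in estimator cannot be improved. Once $n\ge e^d$, the worst-case error of that estimator can asymptotically be halved, and no more. Testing is exponentially cheaper than estimation. Even so, separating $I=0$ from $I\ge0.99$ takes about $1.71^d$ observations. Averaging over all reflections lowers the testing exponent from $1$, for the two-sided problem with a single area, to about $0.536$.

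These are worst-case asymptotic statements. The remainder terms may be substantial for small $d$, and Algorithm 4.1 has not been tuned or simulated for such dimensions. The densities in our testing lower bounds are not bounded uniformly in $d$, and the estimation lower bound uses singular laws. Parametric or smooth families may need far fewer observations. We have not treated the standardized index $I^*$.

## Appendix A. Useful results

**A.1. Gärtner–Ellis theorem** (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $v>0$ and $d^{-1/2}\ln\mathbb E\exp(\theta\sqrt d\,Z_d)\to v\theta^2/2$ for every real $\theta$. Then $d^{-1/2}\ln\mathbb P(Z_d\le-z)\to-z^2/(2v)$ for every $z>0$.

**A.2. Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function of $m$ independent observations from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>u)\le2e^{-2mu^2}$.

**A.3. Markov's polynomial inequality** (DeVore and Lorentz, 1993, Chapter 4). A polynomial $f$ of degree at most $d$ satisfies $\sup_{[0,1]}|f'|\le2d^2\sup_{[0,1]}|f|$.

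**A.4. Le Cam's bound for two priors.** Suppose that under prior $j\in\{0,1\}$ we have $\mathbb E_j|\vartheta(\mu)-\vartheta_j|\le u$, for constants $\vartheta_0,\vartheta_1$. Suppose also that the two mixture laws of the sample are within $u'$ in total variation. Then
$$\mathcal R_n(\vartheta)\ge\tfrac12|\vartheta_0-\vartheta_1|(1-u')-u.$$
To see this, integrate $|\hat\vartheta-\vartheta_0|+|\hat\vartheta-\vartheta_1|\ge|\vartheta_0-\vartheta_1|$ against the minimum of the two mixture laws.

## Appendix B. Proofs

In asymptotic arguments, inequalities are asserted for all sufficiently large $d$.

### Proof of Equation (2.3)

For $p=1$, we have $q(Y_1)=E+E'$, where $E=-\ln X_1$ and $E'$ are independent standard exponential variables. Hence $\kappa_1=\Gamma'(2)=1-\gamma$.

Let $E''$ be a further independent copy, and put $R=(E+E')/(E+E'')$. Then $v_1=\frac12\mathbb E\ln^2R$, and $\ln R$ is symmetric. For $r\ge1$,
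$$\mathbb P(R>r)=\mathbb Ee^{-(r-1)E-rE''}=\frac1{r(1+r)}.$$
Therefore
$$v_1=2\int_0^\infty x\Big(e^{-x}-\frac1{1+e^x}\Big)dx=2-\frac{\pi^2}6.\qquad\square$$

### Proof of Proposition 2.1

Realize the coordinates $(X_i,S_i,Y_i)$, $i\ge1$, as one i.i.d. sequence, and let $\mathcal F$ be generated by all the $(X_i,S_i)$. Put
$$\xi_i=\ln q(Y_i),\qquad m_i=\mathbb E(\xi_i\mid\mathcal F),\qquad\zeta_i=\xi_i-m_i,$$
$$V_i=\mathbb E(\zeta_i^2\mid\mathcal F),\qquad M_i=\mathbb E(e^{|\zeta_i|/2}\mid\mathcal F).$$
Since $Y_i$ has density $q$, we have $\mathbb Ee^{|\xi_i|}\le\int q^2+1\le3$. The Jensen and Cauchy–Schwarz inequalities then give $\mathbb EM_i\le3$.

For $|a|\le1/8$, let $u_i=\mathbb E(e^{a\zeta_i}\mid\mathcal F)-1\ge0$. By Taylor's formula,
$$|u_i-a^2V_i/2|\le|a|^3\,\mathbb E(|\zeta_i|^3e^{|\zeta_i|/8}\mid\mathcal F),\qquad u_i^2\le a^4\,\mathbb E(\zeta_i^4e^{|\zeta_i|/4}\mid\mathcal F).$$
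Hence $|\ln(1+u_i)-a^2V_i/2|\le C|a|^3M_i$ for an absolute constant $C$.

Let $Z_d=d^{-3/4}\{\ln Q(Y)-\kappa d\}$, and take $a=\theta d^{-1/4}$. Conditional independence gives
$$d^{-1/2}\ln\mathbb E(e^{\theta\sqrt dZ_d}\mid\mathcal F)=\frac\theta{d^{3/4}}\sum_{i\le d}(m_i-\kappa)+\frac{\theta^2}{2d}\sum_{i\le d}V_i+O\Big(\frac{|\theta|^3}{d^{5/4}}\sum_{i\le d}M_i\Big).$$
By the law of the iterated logarithm and the strong law, almost surely this tends to $v\theta^2/2$ for all $\theta$ simultaneously. Since $\beta_z(X,S)=\mathbb P(Z_d\le-z\mid\mathcal F)$, the claim follows from A.1 applied conditionally. $\square$

### Proof of Proposition 3.1

Censoring lowers the integrand by at most $1-G(\ln n)=\bar K_n$. This gives the first claim.

Condition on $X_k$, and write $T=T_s(X_k)$ and $r=\hat T_{ks}/\max\{T,1/n\}$. Then $n\hat T_{ks}=1+N$ with $N\sim\mathrm{Bin}(n-1,T)$, and $\mathbb E(1+N)^{-1}\le\min\{1,1/(nT)\}$. Thus $\mathbb Er\le2$ and $\mathbb Er^{-1}\le1$. As $\ln^2r\le r+r^{-1}-2$, we get $\mathbb E\ln^2r\le1$.

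By (2.1), replacing each $\hat T_{ks}$ by $\max\{T_s(X_k),1/n\}$ changes the estimator by at most $d^{-1/2}$ in $L^2$. The result is an average of $n$ i.i.d. variables in $[0,1]$ with mean $\mathrm{AUK}_s^{(n)}$. $\square$

### Proof of Theorem 3.1

*Upper bounds.* The constant $1/2$ has risk at most $1/2+O(4^{-d})$ for either functional. This suffices for $n<d$, since then $\bar K_n\ge1-d^{-1/2}\ln d$ by (2.1).

For $n\ge d$, Proposition 3.1 shows that $\widehat{\mathrm{AUK}}_{ns}+\bar K_n/2$ has $L^2$ error at most $\bar K_n/2+2d^{-1/2}$. Substitute these estimators in $J$. By the triangle inequality in $L^2(\sigma_{1/2})$, the mean error is at most $\bar K_n+4d^{-1/2}$.

*A family of laws.* Let $\mu_0$ be uniform on the segment $\{(u,\dots,u,-u):|u|<1\}$. Let $\lambda_s$ be uniform on the cube $\{y:-2<s_iy_i<-1\text{ for all }i\}$. For nonnegative weights $a=(a_s)$ with sum $|a|$, put
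$$\mu_a=\frac{\mu_0+\sum_sa_s\lambda_s}{1+|a|}\in\mathcal X_0^d.$$
If $x$ is on the segment and $s\ne\pm(+,\dots,+,-)$, then $T_s(x)=a_s/(1+|a|)$. For these $s$, (2.1) gives
$$|\mathrm{AUK}_s(\mu_a)-1+K_\Pi(a_s)|\le2|a|.\tag{B.1}$$

*Lower bound for AUK.* Compare $a=0$ with the vector whose only nonzero entry is $a_{(+,\dots,+)}=1/(nd)$. The sample laws are within $1/d$ in total variation. By (B.1) and (2.1), the areas differ by $\bar K_n+O(d^{-1/2}\ln d)$. Now apply A.4.

*Lower bound for $I$.* Suppose first that $n\ge e^d$. On polynomials of degree at most $d$, with the supremum norm on $[0,1]$, the functional $f\mapsto f(d^{-4})-f(0)$ has norm at most $2d^{-2}$ by A.3. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\chi_+-\chi_-$ on $[0,1]$ of total variation norm at most $2d^{-2}$. Taking $f=1$ shows that $\chi_+$ and $\chi_-$ have the same mass $c\le d^{-2}$. The probability laws
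$$\Lambda_0=\frac{\delta_0+\chi_+}{1+c},\qquad\Lambda_1=\frac{\delta_{d^{-4}}+\chi_-}{1+c}$$
therefore share their first $d$ moments.

Under prior $j$, take $a_s=V_s/n$ with the $V_s$ independent and distributed as $\Lambda_j$. Then $|a|\le(2/e)^d$. By (B.1) and the triangle inequality in $L^2(\sigma_{1/2})$, we have $\mathbb E_j|I-\vartheta_j|=O(1/d)$, where
$$\vartheta_0=1,\qquad\vartheta_1=\big|1-2K_\Pi\{1/(nd^4)\}\big|.$$

Consider a Poisson process with intensity $2n(\mu_0+\sum_sa_s\lambda_s)$. The prior affects it only through the counts in the $2^d$ cubes, which are independent mixed $\mathrm{Poisson}(2V_s)$ variables. Expand $e^{-2V}(2V)^k/k!$ in powers of $V$. The terms of degree at most $d$ have equal expectations under the two priors. The two laws of the process are therefore within
$$2^d\sum_{k+l>d}\frac{2^{k+l}}{k!\,l!}=2^d\sum_{j>d}\frac{4^j}{j!}=O(1/d)$$
in total variation. Except with probability $O(1/n)$, the process has at least $n$ points, and $n$ of them chosen at random form a sample from $\mu_a$. So the mixture laws of the sample are also within $O(1/d)$.

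By A.4 and (2.1),
$$\mathcal R_n(I)\ge\min\{\bar K_n,1-\bar K_n\}-O(d^{-1/2}\ln d).$$
The Berry–Esseen theorem gives $G(d)=1/2+O(d^{-1/2})$, so this is the required bound for $n\ge e^d$. For smaller $n$, use $\mathcal R_n(I)\ge\mathcal R_{\lceil e^d\rceil}(I)$. The final assertion of the theorem follows from the central limit theorem. $\square$

### Proof of Proposition 4.1

Choose $0<z''<z'<z$ with $t<(z'')^2/(2v)$. Let
$$R=\{\ln Q>b(z')\},\qquad r=\lambda(R)\le e^{-b(z')},\qquad w=e^{-d+2d^{2/3}}.$$
Chebyshev's inequality gives $\int_RQ\,d\lambda\to1$, and $\int Q^2d\lambda\le2^d$. By the Cauchy–Schwarz inequality, $r\ge2^{-d-1}\ge w$. Hence $N=\lceil r/w\rceil$ satisfies $r/w\le N\le2r/w$. Also,
$$n^2rw\le\exp\{-(z-z')d^{3/4}+2d^{2/3}\},\tag{B.2}$$
which tends to zero faster than any power of $1/d$.

*Step 1: the clumps.* Let $Z_1,\dots,Z_N$ be independent and uniform on $R$, and put
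$$\nu_0=\lambda|_{R^c}+\frac rN\sum_{j=1}^N\delta_{Z_j}.$$
To sample from $\nu_0$, first choose either $R^c$ or one of the $N$ labels. Unless a label is chosen twice, the resulting sample can be coupled to agree with a sample from $\lambda$. Thus
$$\mathrm{TV}(\mathbb E\nu_0^{\otimes n},\lambda^{\otimes n})\le n^2r^2/N\le n^2rw.$$
Divide the cube into cells of side $d^{-4}$. Let $\nu$ spread the $\nu_0$-mass of each cell uniformly over that cell. This operation is a Markov kernel that fixes $\lambda$. The same bound therefore holds for $\nu$, and $\mathrm{TV}(\nu,\lambda)\le r$.

*Step 2: uniform margins.* Let $f_i$ be the $i$th marginal density of $\nu$. Each of its $d^4$ values has mean one, and their variances sum to at most $d^8r^2/N$. So $\Delta=d\max_i\|f_i-1\|_\infty$ satisfies
$$\mathbb E\Delta^2\le d^{11}rw.\tag{B.3}$$
Put $g_i=1+(1-f_i)/\Delta$, or $g_i=1$ if $\Delta=0$. This is a probability density with values in $[1-1/d,1+1/d]$. Let $\rho$ be the product law with marginal densities $g_i$, and define
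$$\mu=\frac{\nu+\Delta\rho}{1+\Delta}.$$
Then $\mu$ is a checkerboard copula, $\mathrm{TV}(\mu,\nu)\le\Delta$, and $\mu\le\nu+e\Delta\lambda$. By (B.2) and (B.3), $n\mathbb E\Delta\to0$. This proves the first assertion.

*Step 3: typical orthants are nearly emptied.* Let $(X,S)\sim\lambda\otimes\sigma_p$ be independent of the $Z_j$. With probability tending to one,
$$X\in[d^{-2},1-d^{-2}]^d\qquad\text{and}\qquad P_S(X)\le e^{-d+d^{2/3}}.$$
We work on this event. Round $X_i$ to the grid, upward if $S_i=+$ and downward otherwise, and call the resulting point $X'$. It also lies in $[d^{-2},1-d^{-2}]^d$, and
$$\nu\{O_S(X)\}\le\nu_0\{O_S(X')\},\qquad P_S(X')\le(1+d^{-2})^dP_S(X)\le2P_S(X).$$
Given $(X,S)$, the probability that $O_S(X')$ contains some $Z_j$ is at most $NP_S(X')/r\le4e^{-d^{2/3}}$. If it contains none, its $\nu_0$-mass is $P_S(X')\beta_{z'}(X',S)$.

For both values of $p$, we have $|(\ln q)'(u)|\le1/\{u(1-u)\}$. Consequently,
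$$|\partial_x\ln q(xu)|\le\frac1{x(1-x)}\qquad(0<u<1),$$
and the reflected inequality holds for negative signs. The coordinatewise dilation from $O_S(X)\cap(0,1)^d$ onto $O_S(X')\cap(0,1)^d$ thus changes $\ln Q$ by at most $d\cdot d^{-4}\cdot2d^2\le1$. It carries the uniform law to the uniform law, and $b(z')+1\le b(z'')$. Hence $\beta_{z'}(X',S)\le\beta_{z''}(X,S)$.

By Proposition 2.1 and (B.3), with probability tending to one,
$$\mu\{O_S(X)\}\le\{2\beta_{z''}(X,S)+e\Delta\}P_S(X)\le e^{-t\sqrt d}P_S(X).$$
Let $u_d$ be the conditional probability, given the $Z_j$, that $\mu\{O_S(X)\}>e^{-t\sqrt d}P_S(X)$. Then $u_d=o_P(1)$. Since $\mathrm{TV}(\mu,\lambda)\le r+\Delta$,
$$\sum_s\sigma_p(s)\mathrm{AUK}_s(\mu)\ge\mathbb E\,G(-\ln\Pi+t\sqrt d)-u_d-r-\Delta.$$
The second assertion follows from (2.2). $\square$

### Proof of Proposition 4.2

Every quantity in the decision rule is determined by coordinatewise comparisons between observations, so the test is a rank test. Below, a *fraction* of indices $\omega$ means their total weight, and $\|f\|^2=\langle f^2\rangle$.

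*Step 1: concentration of $W$ under any law.* Fix $\mu\in\mathcal X_0^d$ and condition on the first two samples. Let
$$\theta=h(\mu)-a,\qquad\psi(y)=\mathbf 1\{\hat Q(y)\le B\}\,\phi(y).$$
Since $0\le\phi_\omega\le L$, we have $0\le\langle\psi(y)\psi(y')\rangle\le LB$ for all $y,y'$.

Let $Y,Y'$ be independent with law $\mu$, and let $\Sigma$ be the covariance operator of $\psi(Y)$ for the inner product $\langle fg\rangle$. It is dominated by the second-moment operator, so
$$\operatorname{tr}\Sigma^2\le\mathbb E\langle\psi(Y)\psi(Y')\rangle^2\le LB\,\|h(\mu)\|^2\le LB(2+\|\theta\|)^2.$$
Put $\eta=(LB)^{1/2}/m$. The last two samples are independent, so $\mathbb EW=\|\theta\|^2$ and
$$\operatorname{Var}W=\frac2m\langle\theta\,\Sigma\theta\rangle+\frac{\operatorname{tr}\Sigma^2}{m^2}\le2\eta(2+\|\theta\|)\|\theta\|^2+\eta^2(2+\|\theta\|)^2.$$
Let $D=\max\{\tau,\|\theta\|^2\}$. Then $\eta(2+\|\theta\|)/D\le3\eta/\tau$. This tends to zero, because $\ln\eta=-\frac12(z_1-z)d^{3/4}+O(d^{2/3})$. By Chebyshev's inequality,
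$$\mathbb P\big(|W-\|\theta\|^2|\ge D/4\big)\to0,\tag{B.4}$$
uniformly in $\mu$ and in the first two samples.

*Step 2: size.* By rank invariance we may take $\mu=\lambda$. Write $P_\omega=\lambda(O_\omega)=\prod_i\ell_{\omega i}$, where the $\ell_{\omega i}$ are the side lengths. By A.2, with probability tending to one, all empirical margins of the first sample are uniformly within $m^{-1/3}$ of the true margins. Call this event $\mathcal E$. On $\mathcal E$, every regular $\omega$ satisfies
$$\tfrac12\le P_\omega/\hat P_\omega\le2,\qquad\min_i\ell_{\omega i}\ge\tfrac12d^{-2}.\tag{B.5}$$
Conversely, on $\mathcal E$, every $\omega$ with $\min_i\ell_{\omega i}\ge2d^{-2}$ and $P_\omega\ge2/L$ is regular. The irregular fraction is therefore $o_P(1)$.

Condition (ii) now holds with probability tending to one, by (B.5), (2.1), (2.2) and Chebyshev's inequality. So does (iv), by Markov's inequality, since $\int\hat Q\,d\lambda\le2$ on $\mathcal E$.

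For (iii), note that the empirical margins $\hat\lambda_i$ of the second sample are independent and unbiased, and that
$$\mathbb E\{\hat\lambda_i(du)\hat\lambda_i(du')\}\le du\,du'+m^{-1}du\,\delta_u(du').$$
Let $A\subset O_\omega$ be a Borel set determined by the first sample, and condition on that sample. Expand the product of these inequalities on $A\times A$. The leading term is $\lambda(A)^2$, and every other term is at most its value on $O_\omega\times O_\omega$. Thus
$$\operatorname{Var}\hat\lambda(A)\le P_\omega^2\Big\{\prod_i\Big(1+\frac1{m\ell_{\omega i}}\Big)-1\Big\}.$$
Apply this with $A=O_\omega\cap\{\hat Q\le B\}$. On $\mathcal E$ we have $h_\omega(\lambda)\le2$, so the truncation in $a_\omega$ can only reduce the error. By (B.5),
$$\mathbb E(\|\theta\|^2\mathbf 1_{\mathcal E})=O(d^3/m)=o(\tau).\tag{B.6}$$
Together with (B.4), this shows that (iii) holds with probability tending to one.

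For (i), define
$$Q_k(y)=\frac1m\sum_{l\ne k}\sum_s\sigma_p(s)\frac{\mathbf 1\{y\in O_s(X_l)\}}{P_s(X_l)}.$$
This is independent of $X_k$, and $\mathbb EQ_k(y)\le Q(y)$. A point lies in at most one orthant of $X_k$, and $\sigma_p(s)\le p^d$. Hence, on $\mathcal E$,
$$\hat Q\le2Q_k+p^dL/m\le2Q_k+B/2.$$
The last inequality uses $1+2\ln p<3\kappa_p$. For $p=1/2$ the left side is negative, and for $p=1$ the inequality reads $\gamma<2/3$.

For $\omega=(k,s)$, let
$$r_\omega=P_\omega^{-1}\lambda\big[O_\omega\cap\{\ln Q\le b(z_2)\}\cap\{Q_k>B/4\}\big].$$
Conditioning on $X_k$ and applying Markov's inequality at each $y$ gives
$$\mathbb Er_\omega\le4\exp\{-(z_2-z_1)d^{3/4}\}.$$
On $\mathcal E$, every regular $\omega$ satisfies
$$h_\omega(\lambda)\ge\tfrac12\{\beta_{z_2}(X_k,s)-r_\omega\}.$$
Since $z_2^2/(2v)<t$, Proposition 2.1 shows that $h_\omega(\lambda)\ge3e^{-t\sqrt d}$ outside a fraction $o_P(1)$. By (B.6), $|a_\omega-h_\omega(\lambda)|\le e^{-t\sqrt d}$ outside a fraction $o_P(1)$. So (i) holds with probability tending to one.

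*Step 3: power.* Let $\mu\in\mathcal A$ and $T_\omega=\mu(O_\omega)$. The following three statements hold with probability tending to one, uniformly in $\mu$.

- (E1) $\sum_s\sigma_p(s)\big|m^{-1}\sum_kG(-\ln T_{k,s})-\mathrm{AUK}_s\big|\le\delta$. The left side has mean at most $m^{-1/2}$.
- (E2) If (iii) holds, then $\|\theta\|^2<\tau$. This follows from (B.4).
- (E3) If $p=1/2$ and (iv) holds, then $\int\hat Q\,d\mu\le2d$. Indeed, $0\le\hat Q\le2^{-d}L$. If the integral exceeds $2d$, Chebyshev's inequality bounds the conditional probability of (iv) by $2^{1-d}L/(md)$. This tends to zero because $1-\ln2<1/2$.

Suppose that (E1)–(E3) hold and that the test accepts. By (i) and (E2), $h_\omega(\mu)\ge e^{-t\sqrt d}$ outside a fraction $2\delta$. For these indices, $T_\omega\ge e^{-t\sqrt d}\hat P_\omega$. Then (ii) and (E1) give
$$\sum_s\sigma_p(s)\{\mathrm{AUK}_s-\Phi(t/\sqrt2)\}_+\le4\delta.\tag{B.7}$$
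For $p=1$, this implies $2\mathrm{AUK}-1\le\operatorname{erf}(t/2)+8\delta<\varepsilon$, contradicting $\mu\in\mathcal A_>$.

Let $p=1/2$. Irregular indices have $a_\omega=0$, so by (i) their fraction is at most $\delta$. The integral $\int\hat Q\,d\mu$ is the weighted sum of $T_\omega/\hat P_\omega$ over regular indices. By (E3), therefore, $T_\omega\le d^2\hat P_\omega$ outside a fraction $\delta+2/d$. From (2.1), (ii) and (E1),
$$\sum_s\sigma_p(s)(\tfrac12-\mathrm{AUK}_s)_+\le3\delta+2/d+2d^{-1/2}\ln d\le4\delta.$$
With (B.7), this shows that $\{|2\mathrm{AUK}_s-1|-\operatorname{erf}(t/2)\}_+$ has average at most $16\delta$. It takes values in $[0,1]$, so
$$J\le\operatorname{erf}(t/2)+4\sqrt\delta.$$
Hence $I<\varepsilon$, again a contradiction. The test therefore rejects whenever (E1)–(E3) hold. $\square$

### Proof of Theorem 4.1

*(a) and (b).* Let $z>z_\varepsilon$ and $2\ln n\le d+b(z)$. Apply Proposition 4.1 with $t_\varepsilon<t<z^2/(2v)$. Since $I\ge J\ge2^{-d}\sum_s(2\mathrm{AUK}_s-1)$, the random copula belongs to $\mathcal A$ with probability tending to one, for either value of $p$. Hence
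$$\mathrm{Err}_n(\mathcal A)\ge1-\mathrm{TV}(\mathbb E\mu^{\otimes n},\lambda^{\otimes n})-\mathbb P(\mu\notin\mathcal A)\to1.$$
If $0<z<z_\varepsilon$ and $2\ln n\ge d+b(z)$, then $\mathrm{Err}_n(\mathcal A)\to0$ by Proposition 4.2. Let $z\to z_\varepsilon$ from both sides, and use (2.3).

*(c).* Let $n=\lceil e^{d+x\sqrt d}\rceil$, so that $\bar K_n\to\Phi(-x)$. Since $G(-\ln\Pi)$ is uniform, for $0<a<1$ we have
$$\mathbb E\,G(-\ln\max\{\Pi,a\})=\tfrac12\{1-K_\Pi(a)^2\}.\tag{B.8}$$

Suppose that $\Phi(-x)^2<\varepsilon$. By Proposition 3.1 and (B.8), $1-2\widehat{\mathrm{AUK}}_n$ tends in probability to $\Phi(-x)^2$ under the null. By Proposition 3.1 again, it is at least $\varepsilon-o_P(1)$ uniformly on $\mathcal A_<$. Any fixed threshold strictly between these two values gives a rank test whose errors tend to zero.

Suppose that $\Phi(-x)^2>\varepsilon$. Put $a=1/(nd^2)$. Let $\mu$ spread mass $a$ uniformly on $(0,a)^d$ and mass $1-a$ uniformly on $(a,1)^d$. This law has uniform margins, and
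$$\mathrm{TV}(\mu^{\otimes n},\lambda^{\otimes n})\le n\{1-(1-a)^d\}\le1/d.$$
Given that $X\sim\mu$ falls in the larger cube, $T_{(+,\dots,+)}(X)$ is distributed as $a+(1-a)\Pi$, which is at least $\max\{\Pi,a\}$. By (B.8),
$$1-2\mathrm{AUK}(\mu)\ge K_\Pi(a)^2-2a\to\Phi(-x)^2.$$
Thus $\mu\in\mathcal A_<$ for large $d$, and $\mathrm{Err}_n(\mathcal A_<)\to1$. The two cases meet at $x=-\Phi^{-1}(\sqrt\varepsilon)$. $\square$
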